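\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\mathsf{alg}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mN}{\mathcal{N}_\Theta}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RT}{\mathtt{RT}}
\newcommand{\MIX}{\mathtt{MIX}}
\newcommand{\hth}{\widehat{\theta}}

\title{Optimal Dynamic Regret by Transformers from\\ Logarithmically Many Pretraining Trajectories}
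\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Ito and Imaizumi (2025) gave a dynamic regret bound for pretrained transformers in non-stationary reinforcement learning. Over $T$ rounds, their bound reaches the optimal rate with about $T^3$ pretraining trajectories and hidden width about $T^4$. We reach the same rate with $\mO(\log\mN\cdot\log T)$ trajectories, where $\mN$ is the covering number of the base model class. Our model is a standard causal transformer whose size exceeds that of the base model by a polylogarithmic factor. It joins independently pretrained blocks through a fixed router of constant depth, which tolerates blocks that fail with constant probability. We prove that one pretraining distribution yields the guarantee for each test environment. For $A$-armed bandits, $\mO(A^3\log^2(AT))$ trajectories suffice. We also treat pretraining on an arbitrary distribution of stationary tasks, and pretraining with no fixed weights.
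\end{abstract}

\section{Introduction}

A transformer trained on the interaction histories of a reinforcement learning (RL) algorithm can act as such an algorithm on a new task, with its weights held fixed \citep{laskin,lee,lin}. \citet{cii} extended this theory to environments that change over time. With $N$ pretraining trajectories and approximation accuracy $\varepsilon$, their main theorem bounds the dynamic regret by
\begin{equation}\label{eq:old}
\tO\Bigl(T^2\sqrt{\mR}\Bigl(\sqrt{\tfrac{\log(\mN T/\delta)}{N}}+\sqrt\varepsilon\Bigr)+\varepsilon AT+\min\bigl\{\sqrt{JT},\,\Delta^{1/3}T^{2/3}+\sqrt T\bigr\}\Bigr).
\end{equation}
Here $J$ counts the changes, $\Delta$ measures their total size, and $\mR$ is a distribution ratio. The last term is optimal \citep{besbes,weiluo}. Bringing the other terms down to $\sqrt T$ takes $N\gtrsim T^3$ and $\varepsilon\le T^{-3}$, and hence a hidden width of order $T^4\log T$.

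A sharper analysis of imitation removes only part of this cost. For deterministic experts, the bound of \citet{foster} gives excess regret of order $T\log|\Theta|/N$ for a class $\Theta$. This still requires $N\gtrsim\sqrt T$, and it holds only on average over the pretraining distribution. We therefore ask: \emph{can logarithmically many trajectories give optimal dynamic regret in every environment?}

\paragraph{This study.}
We show that they can. We ask each learned block only to succeed with constant probability on nearly stationary data, and we repair its failures in context. Our contributions are the following (see Table~\ref{tab}).
\begin{enumerate}
\item \emph{Logarithmic pretraining cost.} The optimal rate is attained with $N=\mO(\mR\log\mN\log(T/\delta))$, and $\varepsilon$ of order $T^{-1/2}$ is enough.
\item \emph{A guarantee for each environment.} There is a single pretraining distribution under which the bound holds for each test environment, with no density ratio between training and test environments.
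\item \emph{A small standard architecture.} Scheduling, testing and restarting are computed exactly by $\mO(1)$ ordinary layers of polylogarithmic width. The only randomness is the sampling of actions.
\item \emph{Other forms of pretraining.} Any distribution of stationary tasks works outside a small exceptional set of tasks. If every weight is learned by a single likelihood maximization, the dependence of $N$ on $T$ is $\sqrt T$.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
\toprule
 & \citet{cii} & Theorem~\ref{thm:e2e} & Theorem~\ref{thm:main}\\
\midrule
Trajectories $N$ & $T^3\log\mN$ & $\sqrt T\log|\Theta'|$ & $\log\mN\cdot\log T$\\
Accuracy $\varepsilon$ & $T^{-3}$ & $T^{-1/2}$ & $T^{-1/2}$\\
Hidden width & $D_0'+T^4\log T$ & $D_0+D_0'+\log^2T$ & $(D_0+D_0')\log T+\log^2T$\\
Depth & $L_0$ & $2L_0+\mO(1)$ & $2L_0+\mO(1)$\\
Architecture & non-continuous & standard & standard, fixed router\\
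\bottomrule
\end{tabular}
\caption{Resources that suffice for optimal dynamic regret, for one-step rounds, $\mR=1$ and $\delta=1/T$. The first three rows omit constants. The base model has dimension $D_0$, hidden width $D_0'$ and depth $L_0$.}
\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{In-context reinforcement learning}
The pretraining framework is that of \citet{lin}, whose bounds are averages over the pretraining distribution. \citet{lee} allow another test distribution at the price of a density ratio. The closest work is \citet{cii}. Their proof uses a ``non-continuous'' transformer, in which a test matrix erases the history, and it extracts random numbers from the input data. \citet{dudley} and \citet{qin} study in-context prediction under change, without exploration. \citet{survey} survey the area.

\paragraph{Imitation learning}
Our analysis of maximum likelihood in Hellinger distance is classical \citep{zhang}. Its use on whole trajectories follows \citet{foster}, and the average-case part of Theorem~\ref{thm:e2e} is an application of their method. Raising confidence by independent repetitions is a standard device \citep{schapire}. The fixed-point step of Lemma~\ref{lem:prior} is the usual existence proof for variational inequalities \citep{hs}.

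\paragraph{Non-stationary reinforcement learning}
Optimal rates without knowledge of $J$ or $\Delta$ are due to \citet{auer}, \citet{chen19} and \citet{weiluo}. From the MASTER algorithm of \citet{weiluo} we take the frequencies of random multi-scale runs and the rule that the shortest run has priority. Comparing realized rewards with a presumed regret bound is the idea of regret balancing \citep{pacchiano}, and aligned intervals are used by \citet{daniely}. Our router differs from MASTER in two ways that the main theorem needs. It tolerates frequent failures of the base algorithm, and none of its tests depends on an earlier restart time.

\paragraph{Computation by transformers}
We program attention by selecting and summing tokens, in the style of \citet{weiss}. Building indicators from ReLU heads follows \citet{bai} and \citet{lin}.

\subsection{Notation}
Intervals $[s,t]$ consist of integers, and $[T]=[1,T]$. The letter $C$ denotes universal constants, and $\tO$ hides powers of $\log(T/\delta)$. We write $h^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$, so that $\mathrm{TV}\le\sqrt2\,h$. We assume $T\ge16$, and all maps are measurable.

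\section{Problem Setup}

\subsection{Learning Setup}
We use rounds as in \citet{weiluo}, on which \eqref{eq:old} also rests. A \emph{task} $w\in\mathcal W$ is a Markov decision process with $H$ steps, $A\ge2$ actions, an arbitrary state space, and step rewards in $[0,1/H]$. Its optimal value is $V(w)$. Multi-armed, linear and contextual bandits have $H=1$.

An \emph{environment} is a fixed sequence $(w_1,\dots,w_T)$. In round $t$ the agent plays one episode of $w_t$ and collects total reward $r_t\in[0,1]$. An algorithm maps the history and the current state to a distribution on actions. With $r_t^*=V(w_t)$, its dynamic regret is
\[
\Reg_{\alg}(T)=\E\sum_{t=1}^T(r_t^*-r_t).
\]

\begin{definition}[Non-stationarity]
Fix a pseudometric $\dist$ on $\mathcal W$ with $|V(w)-V(w')|\le\dist(w,w')$. Set $\Delta=\sum_{t<T}\dist(w_t,w_{t+1})$ and $J=1+\#\{t<T:\dist(w_t,w_{t+1})\ne0\}$.
\end{definition}
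For bandits one may take the largest difference of mean rewards, as \citet{cii} do.

\subsection{Transformer}
A layer acts on tokens $\mathbf h_1,\mathbf h_2,\ldots\in\mathbb R^D$ by causal attention with $M$ heads, followed by an MLP of hidden width $D'$:
\[
\mathbf h_i\leftarrow\mathbf h_i+\frac1i\sum_{m=1}^M\sum_{j\le i}\sigma(\langle\mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle)\mathbf V_m\mathbf h_j,
\qquad
\mathbf h_i\leftarrow\mathbf h_i+\mathbf W_2\,\sigma(\mathbf W_1\mathbf h_i).
\]
Here $\sigma$ is the ReLU. A transformer is a composition of $L$ such layers, as in \citet{lin}.

\subsection{Algorithm Induced by Transformers}
Each step gives a state token and an action--reward token. Token $i$ is a bounded embedding of its content plus a positional vector $\mathbf p_i$. The algorithm $\alg_\theta$ samples its action from the softmax of a fixed linear readout of the last output token.

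Let $\Theta$ be a finite class of \emph{base} transformers of size $(D_0,M_0,L_0,D_0')$, with a common embedding and readout. The larger transformers that we build store the content embedding and $\mathbf p_i$ in separate coordinates. Their tokens also contain $1,i,i^2$, the indicator of action $1$, and the rounded step reward of Section~\ref{sec:router}.

A pretraining trajectory is generated as follows. A sequence of at most $T$ tasks is drawn from a prior $\Lambda$, and an offline algorithm $\alg_0$ is run on it. Each step is labeled with an action drawn from a base algorithm $\alg_B$ at the current history. If $\alg_0=\alg_B$, the played actions may serve as labels. From a \emph{batch} of $N_0$ independent trajectories we compute
\begin{equation}\label{eq:mle}
\hth\in\operatorname*{argmax}_{\theta\in\Theta}\ \sum_{\text{trajectories}}\ \sum_{\text{steps}}\log\alg_\theta(\text{label}\mid\text{history}),
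\end{equation}
with ties broken by any fixed rule.

\section{Main Result}\label{sec:main}

\subsection{Preparation}
Fix numbers $c\ge1$ and $0<\alpha\le c$.

\begin{definition}[Quiet run]
A sequence $x=(w_1,\dots,w_u)$ with $u\le T$ is \emph{quiet} if $\sum_{t<u}\dist(w_t,w_{t+1})\le\alpha/\sqrt u$. An algorithm \emph{succeeds} on $x$ if $\sum_{\tau\le t}(V(w_\tau)-r_\tau)\le c\sqrt t$ for all $t\le u$. It \emph{solves} $x$ if it succeeds with probability at least $3/4$.
\end{definition}

\begin{definition}[Covering number and distribution ratio; cf.\ \citealp{lin}]
Let $\mN\le|\Theta|$ be the least size of a subset of $\Theta$ that approximates every $\log\alg_\theta$ uniformly within $1/(32N_0TH)$. Let $\mR$ be the supremum over quiet runs of
\[
\E_{\alg_B}\prod_{\text{steps}}\frac{\alg_B(a\mid\text{history})}{\alg_0(a\mid\text{history})}.
\]
In particular, $\mR=1$ when $\alg_0=\alg_B$.
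\end{definition}

\begin{assumption}[Base algorithm]\label{a:base}
On every quiet run, $\alg_B$ succeeds with probability at least $15/16$.
\end{assumption}

\begin{assumption}[Realizability]\label{a:real}
Some $\theta^*\in\Theta$ satisfies $|\log\alg_{\theta^*}-\log\alg_B|\le\varepsilon$ for all histories and actions.
\end{assumption}

Assumption~\ref{a:base} is weaker than its counterpart in \citet{cii}. That assumption, with $\rho(t)=c_0/\sqrt t$ as in their proof, provides optimistic values $\tilde r_t$. Let $\Delta_t$ be the variation up to round $t$. With probability $1-1/T$, as long as $\Delta_t\le\rho(t)$, these values satisfy $\tilde r_t\ge r_t^*-2\Delta_t$ and $\sum_{\tau\le t}(\tilde r_\tau-r_\tau)\le c_0\sqrt t+t\Delta_t$. Adding the two gives Assumption~\ref{a:base} with $\alpha=c_0$ and $c=4c_0$. We need no optimistic values, and we assume nothing about the other members of $\Theta$.

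The target rate is
\[
\Gamma=c\,\min\bigl\{\sqrt{JT},\ (\Delta/\alpha)^{1/3}T^{2/3}+\sqrt T\bigr\}.
\]
For constant $c$ and $\alpha$, it is the last term of \eqref{eq:old}.

\subsection{Regret Bound}
Given $\delta\in(0,1)$, let $k$ be the least power of two with $k\ge128\log(T^2/\delta)$. We solve \eqref{eq:mle} on $k$ independent batches. The solutions $\hth_1,\dots,\hth_k$ are then placed side by side in one transformer, behind the router of Section~\ref{sec:outline}. We call the result the \emph{assembled transformer} $\widehat{\boldsymbol\theta}$. The router does not depend on the data, on $J$, or on $\Delta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:base} and~\ref{a:real} hold, with $N_0\ge C\mR\log(2\mN)$ and $\varepsilon^2\le1/(C\mR TH)$. There is a finitely supported prior $\Lambda^*$ on quiet runs with the following property. For every environment, with probability at least $1-\delta$ over the $N=kN_0$ pretraining trajectories,
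\[
\Reg_{\alg_{\widehat{\boldsymbol\theta}}}(T)=\tO(\Gamma).
\]
The transformer $\widehat{\boldsymbol\theta}$ has size
\begin{equation}\label{eq:size}
\begin{aligned}
L&=2L_0+\mO(1), & D&=\mO(kD_0+\log^2T),\\
M&=\mO(kM_0+\log^2T), & D'&=\mO(k(D_0+D_0')+\log^2T).
\end{aligned}
\end{equation}
\end{theorem}

Thus $N=\mO(\mR\log(2\mN)\log(T/\delta))$ trajectories remove both the pretraining term and the approximation term from \eqref{eq:old}. The prior is chosen before the test environment. For bandits we can also construct the base class, so that no assumption remains.

\begin{corollary}\label{cor:mab}
Consider $A$-armed bandits with rewards in $[0,1]$, where $\dist$ is the largest difference of means. There are a base class of depth $\mO(1)$ and width $\mO(A)$, a base algorithm and a prior for which $N=\mO(A^3\log(AT)\log(T/\delta))$ trajectories give the following. For every environment, with probability at least $1-\delta$, the dynamic regret of $\widehat{\boldsymbol\theta}$ is at most
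\[
\min\bigl\{\sqrt{AJT},\ (A\Delta)^{1/3}T^{2/3}+\sqrt{AT}\bigr\}\cdot\operatorname{polylog}(AT/\delta).
\]
The base class consists of all transformers of its size with integer weights bounded by a fixed polynomial in $AT$.
\end{corollary}

The next result allows any prior on stationary tasks, so the pretraining data contain no change at all. Let $d_{\mathrm H}(w,w')$ be the supremum, over policies, of $\sqrt2\,h$ between the laws of one episode in $w$ and in $w'$. For Bernoulli bandits with means in $[1/4,3/4]$, it is within a constant factor of the largest difference of means.

\begin{theorem}\label{thm:stat}
Take $\dist=d_{\mathrm H}$, $\alpha=1/8$ and $\alg_0=\alg_B$. Suppose that Assumption~\ref{a:real} holds, and that Assumption~\ref{a:base} holds for constant runs. Pretrain on constant runs of length $T$ whose task is drawn from an arbitrary prior $\Lambda$. There is a nonrandom set $\mathcal B\subset\mathcal W$ with
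\[
\Lambda(\mathcal B)\le C\bigl(\log(2\mN)/N_0+TH\varepsilon^2\bigr)
\]
such that, for every environment, with probability at least $1-\delta$,
\[
\Reg_{\alg_{\widehat{\boldsymbol\theta}}}(T)\le\tO(\Gamma)+\#\{t:w_t\in\mathcal B\}.
\]
\end{theorem}

Finally, the router can be learned together with all other weights.

\begin{theorem}\label{thm:e2e}
Let Assumptions~\ref{a:base} and~\ref{a:real} hold with $\varepsilon^2\le1/(16TH)$. There is a transformer $\theta_E$, of size \eqref{eq:size} with $k=1$, whose dynamic regret is $\tO(\Gamma)$ in every environment. Let $\Theta'$ be any finite class containing $\theta_E$. Let $\hth$ maximize the likelihood over $\Theta'$ of $N$ trajectories of $\alg_{\theta_E}$, in environments drawn independently from a prior. Then
\[
\E\,\Reg_{\alg_{\hth}}(T)\le\tO(\Gamma)+\frac{4TH(\log|\Theta'|+1)}{N}
\]
on average over that prior. For some finitely supported prior, the bound holds for every environment.
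\end{theorem}

For a single likelihood maximizer, the order $T/N$ cannot be improved by a bound that uses only the size of the class (Appendix~\ref{app:lim}). Theorem~\ref{thm:main} avoids this obstruction.

\section{Proof Outline}\label{sec:outline}
We first define the router and state its regret bound. We then state that a transformer computes it exactly, and that a small batch supplies the reliability it needs. The proofs are in Appendix~\ref{app:outline}.

\subsection{Operations for Non-Stationary Environments}\label{sec:router}
Let $16^\ell$ be the least power of $16$ that is at least $T$. Set $G=4^\ell$ and $\iota=\lceil10\log_2T\rceil$, and fix an integer $\beta\ge\sqrt\iota$. Round each step reward down to a multiple of $1/(GH)$, and let $y_t$ be the rounded total of round $t$. Then $r_t-1/G\le y_t\le r_t$.

\paragraph{Seed.}
In a \emph{coin round}, each step plays action $1$ with probability $1/2$, and otherwise a uniformly chosen other action. The first action of the round records a fair bit in the history. The first $2\ell G$ rounds are coin rounds. They define independent uniform numbers $U_1,\dots,U_G\in[0,G-1]$. We renumber the remaining rounds from $1$.

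\paragraph{Cells, probes and lanes.}
A \emph{cell} is an interval $[jn+1,(j+1)n]\subset[16^\ell]$ whose length $n$ is a power of $16$. The cells form a $16$-ary tree. Fix a cell $I$ of length $n$.

For each power $m\le n$ of $16$, put $q=\sqrt{n/m}$. Cut $I$ into $q$ consecutive rows, each made of $q$ cells of length $m$. In row $j$, the cell in position $U_j\bmod q$, counted from $0$, is a \emph{probe} of $I$. Taking $m=n$ shows that $I$ is one of its own probes. The \emph{lane} of a probe consists of its rounds that lie in no shorter probe of $I$. The lanes partition $I$.

\paragraph{Tests.}
For $t\in I$, let $X_t$ be the part of the lane of $t$ up to and including $t$, and let $m$ be the length of the corresponding probe. Define
\begin{align*}
z_t&=\frac1G\Bigl\lfloor\frac{G}{|X_t|}\Bigl(\sum_{\tau\in X_t}y_\tau-\beta\sqrt m\Bigr)\Bigr\rfloor, &
b_t&=\max\bigl(\{0\}\cup\{z_\tau:\tau\in I,\ \tau\le t\}\bigr),\\
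d_t&=\sum_{\tau\in X_t}(b_\tau-y_\tau), &
e_t&=\sum_{\tau\in I,\ \tau\le t}(b_t-y_\tau).
\end{align*}
The benchmark $b_t\in[0,1]$ is the best reward level certified so far in $I$. The deficits $d_t$ and $e_t$ measure the shortfall of the lane and of the cell. The \emph{generation} of round $t$ is
\[
g_t=\Bigl\lfloor\frac{\max(\{0\}\cup\{d_\tau:\tau\in X_t,\ \tau<t\})}{4\beta\sqrt m}\Bigr\rfloor .
\]
The cell $I$ is \emph{dead} at $t$ if $e_\tau>101\beta\iota^2\sqrt n$ for some $\tau\in I$ with $\tau<t$. These quantities are computed for every cell from the observed rewards, regardless of how the actions were chosen.

\paragraph{Routing.}
The \emph{active} cell at $t$ is the longest cell containing $t$ that is not dead. It exists because $\{t\}$ is not dead at $t$. The \emph{tag} of round $t$ consists of the active cell, the lane of $t$ in that cell, and the generation. Given an algorithm $\pi$, the algorithm $\RT(\pi)$ runs a separate \emph{instance} of $\pi$ for each tag. An instance sees only the rounds that carry its tag.

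\medskip
For an interval $K\subset[T]$, let $v_K=\max_{t\in K}r^*_t$. Say that $\pi$ is \emph{reliable} on $X\subset K$ if, when it is run from scratch on $(w_t)_{t\in X}$, all partial sums of $v_K-r_t$ are at most $\beta\sqrt{|X|}$ with probability at least $1/2$.

\begin{proposition}[Regret of $\RT$]\label{prop:regret}
Fix an environment and a partition $\mathcal K$ of $[T]$ into intervals, each declared \emph{calm} or \emph{wild}. Let $\pi$ be drawn at random before the interaction. Suppose that, for each calm $K$ and each $X\subset K$, it is reliable on $X$ with probability at least $1-\delta'$. Then, with probability at least $1-T^2\delta'$ over $\pi$,
\[
\Reg_{\RT(\pi)}(T)\le C\beta\iota^3\sum_{K\in\mathcal K}\sqrt{|K|}+\sum_{K\text{ wild}}|K|.
\]
\end{proposition}

\subsection{Transformers for Implementing the Operations}
For a power of two $k$, the algorithm $\MIX(\theta_1,\dots,\theta_k)$ first plays $\log_2k$ coin rounds to draw a uniform $j\in[k]$. It then runs $\alg_{\theta_j}$ from scratch.

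\begin{proposition}[Exact implementation]\label{prop:tf}
For any $\theta_1,\dots,\theta_k\in\Theta$, a transformer of size \eqref{eq:size} induces exactly $\RT(\MIX(\theta_1,\dots,\theta_k))$. Its weights are copies of the weights of the $\theta_j$, together with weights that do not depend on the choice of the $\theta_j$.
\end{proposition}

The assembled transformer is this network for $\hth_1,\dots,\hth_k$, with $\beta=\lceil2c+\log_2k+\sqrt\iota\,\rceil$.

\subsection{Pretraining}
Set $\eta=\log(2\mN)/N_0+TH\varepsilon^2$.

\begin{lemma}[One batch]\label{lem:batch}
Let Assumption~\ref{a:real} hold. Let $\Lambda$ be a prior on quiet runs on which $\alg_B$ succeeds with probability at least $15/16$. If $x\sim\Lambda$ is independent of the batch, then
\[
\Pr(\alg_{\hth}\text{ does not solve }x)\le C\sqrt{\mR\eta}.
\]
If $\alg_0=\alg_B$, the bound is $C\eta$.
\end{lemma}

The next lemma turns a guarantee that holds on average under every prior into a pointwise guarantee under one prior.

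\begin{lemma}[Equalizing prior]\label{lem:prior}
Let $\Theta$ be finite, let $\mathcal X$ be any set, and let $f:\Theta\times\mathcal X\to[0,1]$. A fixed rule computes $\hth$ from a fixed number of independent samples. Each sample is produced by drawing $x\sim\Lambda$ and then drawing from a law determined by $x$. Suppose that $\E f(\hth,x)\le\gamma$ for every finitely supported $\Lambda$, where $x\sim\Lambda$ is a fresh draw. Then, for each $\zeta>0$, training under some finitely supported $\Lambda^*$ gives $\sup_{x\in\mathcal X}\E f(\hth,x)\le\gamma+\zeta$.
\end{lemma}

By these lemmas, one batch solves any given quiet run with probability at least $15/16$. With high probability, most of the $k$ blocks then solve it, so their mixture is reliable. Proposition~\ref{prop:regret} completes the argument. Appendix~\ref{app:main} gives the details.

\section{Conclusion}
Optimal dynamic regret does not require accurate imitation of an expert. Blocks that succeed with constant probability can be learned from few trajectories, and a router of constant depth turns them into a transformer with the optimal rate. It remains open whether the prior $\Lambda^*$ can be found efficiently, and whether gradient-based training finds a comparable router.

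\appendix

\section{Limitation and Discussion}\label{app:lim}

\paragraph{The prior}
The prior $\Lambda^*$ comes from a fixed-point theorem. It may depend on the task family, $\Theta$, $\alg_0$, $\alg_B$, $N_0$ and the tie-breaking rule, and we give no efficient way to compute it. Theorem~\ref{thm:stat} applies when the prior cannot be chosen. In both theorems, the event of probability $1-\delta$ may depend on the test environment.

\paragraph{The model}
We assume exact arithmetic and exact likelihood maximization. The environment is fixed in advance, and each round starts a new episode. The class $\Theta$ may itself grow with $T$; Corollary~\ref{cor:mab} accounts for this growth. We have not optimized constants or logarithmic factors, and we report no experiments.

\paragraph{A single maximizer needs about $\sqrt T$ trajectories}
The following rare-event example is of a kind familiar in imitation learning. There is one task, with two arms paying $1$ and $0$. The expert starts with the bad arm with probability $1/(2N)$, and plays the good arm in all later rounds. Its only rival starts with the bad arm with probability $1/(4N)$, and then repeats its first action forever. With probability at least $1/2$, no training trajectory starts with the bad arm. The rival is then the unique maximizer, and its regret is $T/(4N)$. Hence, for general classes, regret $\tO(\sqrt T)$ from a single maximizer requires $N\ge\sqrt T/\operatorname{polylog}T$, whatever the prior.

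\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:part}
Every environment has a partition $\mathcal K$ into intervals that are quiet runs, with $c\sum_{K\in\mathcal K}\sqrt{|K|}\le2\Gamma$.
\end{lemma}
\begin{proof}
Choose maximal quiet intervals from left to right. Every interval $K$ but the last satisfies $\sum_{t\in K}\dist(w_t,w_{t+1})>\alpha/\sqrt{2|K|}$. So there are at most $J$ intervals, and $\sum_K\sqrt{|K|}\le\sqrt{JT}$. Summing over all intervals but the last, H\"older's inequality also gives
\[
\sum\sqrt{|K|}\le\Bigl(\sum|K|^{-1/2}\Bigr)^{1/3}\Bigl(\sum|K|\Bigr)^{2/3}\le(\sqrt2\Delta/\alpha)^{1/3}T^{2/3}.
\]
The last interval adds at most $\sqrt T$.
\end{proof}

\begin{lemma}\label{lem:hell}
Let two laws of a finite sequence have conditional kernels $\mu_j$ and $\nu_j$. If $\sum_jh^2(\mu_j,\nu_j)\le s<1$ along every path, then their total variation distance is at most $\sqrt{2s}$.
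\end{lemma}
\begin{proof}
Write $h_j^2=h^2(\mu_j,\nu_j)$. Under the process with kernels $\sqrt{\mu_j\nu_j}/(1-h_j^2)$, the expectation of $\prod_j(1-h_j^2)$ equals the affinity $1-h^2$ of the two laws. The product is at least $1-s$, so $h^2\le s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $f(\theta,x)$ indicate that $\alg_\theta$ does not solve the quiet run $x$. For large $C$, Lemma~\ref{lem:batch} gives $\E f(\hth,x)\le1/32$ under every prior. Lemma~\ref{lem:prior} with $\zeta=1/32$ gives a prior $\Lambda^*$ under which each quiet run is unsolved with probability at most $1/16$. By Hoeffding's inequality, for each quiet run $x$,
\begin{equation}\label{eq:most}
\Pr(\text{fewer than $7k/8$ blocks solve }x)\le e^{-k/128}\le\delta/T^2.
\end{equation}

Take the partition of Lemma~\ref{lem:part} and declare every interval calm. Let $\pi=\MIX(\hth_1,\dots,\hth_k)$, and fix $X\subset K\in\mathcal K$. If $|X|\le\log_2k$, then $\pi$ is reliable on $X$ because $\beta\ge\log_2k$. Otherwise, let $x$ be the run on $X$ with its first $\log_2k$ rounds removed. By the triangle inequality, its variation is at most $\alpha/\sqrt{|K|}$, so it is quiet.

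Outside the event in \eqref{eq:most}, the block selected by $\pi$ succeeds on $x$ with probability at least $\frac78\cdot\frac34>\frac12$. When it does, every partial sum of $v_K-r_t$ is at most
\begin{equation}\label{eq:rel}
\log_2k+c\sqrt{|X|}+|X|\,\alpha/\sqrt{|K|}\le\beta\sqrt{|X|}.
\end{equation}
Proposition~\ref{prop:regret} therefore applies with $\delta'=\delta/T^2$. Since $\beta=\tO(c)$, Lemma~\ref{lem:part} gives the regret bound. Proposition~\ref{prop:tf} gives the size. \qed

\subsection{Proof of Corollary~\ref{cor:mab}}
We use an integer version of UCB \citep{ucb}. Set $\alpha=\sqrt A$ and $\xi=\lceil C\sqrt{\log(AT)}\rceil$. Before round $t$, let $n_a$ be the number of pulls of arm $a$, and let $Y_a$ be the sum of their rounded rewards. Define
\[
u_a=\min\bigl\{t,\ \lfloor t(Y_a+\xi\lfloor\sqrt{n_a}\rfloor)/n_a\rfloor\bigr\},\qquad u_a=t\ \text{ if }n_a=0.
\]
Let $\alg_B$ have logits $\lceil\log(64AT)\rceil u_a$. With probability at least $63/64$, it picks a maximizer of $u_a$ in every round.

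Consider a quiet run of length $u$ with means $\mu_t(a)$, and put $\omega=\alpha/\sqrt u$. Apply Azuma's inequality for each arm and each number of pulls, and to the total reward. The rounding error is at most $n_a/G\le\sqrt{n_a}$. So, with probability at least $31/32$, the following hold at all times: each $Y_a$ is within $\xi\lfloor\sqrt{n_a}\rfloor$ of the sum of the means of its pulls, and $\sum_{\tau\le t}(\mu_\tau(a_\tau)-r_\tau)\le\xi\sqrt t$.

On these events, an optimal arm has $u_a/t\ge r^*_t-\omega-1/t$. Every arm with $n_a\ge1$ has $u_a/t\le\mu_t(a)+\omega+2\xi/\sqrt{n_a}$. Hence
\[
\sum_{\tau\le t}(r_\tau^*-r_\tau)\le\min\{A,t\}+2\omega t+(1+\log t)+4\xi\sqrt{At}+\xi\sqrt t\le C\xi\sqrt{At}.
\]
So Assumption~\ref{a:base} holds with $c=C\xi\sqrt A$.

Embed the action as a one-hot vector and the reward as $\lfloor Gr\rfloor$, and let $\mathbf p_i$ contain $(1,i,i^2)$. The numbers $n_a$, $GY_a$ and $\lfloor\sqrt{n_a}\rfloor=\#\{j\le i:j^2\le n_a\}$ are selective sums in the sense of Appendix~\ref{app:tf}. Products, one division and a minimum then give $u_a$. Thus $\alg_B$ is a transformer of depth $\mO(1)$ with $D_0,M_0,D_0'=\mO(A)$ and polynomially bounded integer weights. The class of all such transformers has $\log|\Theta|=\mO(A^3\log(AT))$. Apply Theorem~\ref{thm:main} with $\alg_0=\alg_B$ and $\varepsilon=0$. \qed

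\subsection{Proof of Theorem~\ref{thm:stat}}
The pseudometric $d_{\mathrm H}$ bounds the total variation under every policy, and so it bounds differences of optimal values. Let $\mathcal B$ be the set of tasks whose constant run of length $T$ is unsolved by one batch with probability greater than $1/16$. Lemma~\ref{lem:batch} and Markov's inequality give $\Lambda(\mathcal B)\le C\eta$.

In the partition of Lemma~\ref{lem:part}, declare $K$ calm if it contains a task $w\notin\mathcal B$, and wild otherwise. The wild intervals have total length at most $\#\{t:w_t\in\mathcal B\}$.

For calm $K$, the bound \eqref{eq:most} holds for the constant run of $w$. Every task in $K$ is within $1/(8\sqrt{|K|})$ of $w$. Apply Lemma~\ref{lem:hell} episode by episode, with $s=1/128$. The law of any algorithm on a subsequence of $K$ is then within total variation $1/8$ of its law on the constant run of the same length. So, outside the event in \eqref{eq:most}, the selected block keeps the sum of $V(w)-r$ over its first $t$ rounds at most $c\sqrt t$, for all $t$, with probability at least $\frac78(\frac34-\frac18)>\frac12$. Since $v_K-V(w)\le\alpha/\sqrt{|K|}$, the bound \eqref{eq:rel} holds again. Proposition~\ref{prop:regret} finishes the proof. \qed

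\subsection{Proof of Theorem~\ref{thm:e2e}}
By \eqref{eq:kl} below and Pinsker's inequality, the trajectory laws of $\alg_{\theta^*}$ and $\alg_B$ are within total variation $\sqrt{TH}\,\varepsilon/2\le1/8$. So $\alg_{\theta^*}$ solves every quiet run. Let $\theta_E$ implement $\RT(\alg_{\theta^*})$. Proposition~\ref{prop:regret} with $\delta'=0$, together with \eqref{eq:rel} for $k=1$, bounds its regret by $\tO(\Gamma)$.

For an environment $x$, let $f(\theta,x)$ be the value of $h^2$ between the trajectory laws of $\theta$ and $\theta_E$. Let $\bar f(\theta)$ be its mean under the prior, and let $\mathcal L_\theta$ be the log-likelihood ratio of $\theta$ to $\theta_E$ on the data. Then $\E e^{\mathcal L_\theta/2}=(1-\bar f(\theta))^N\le e^{-N\bar f(\theta)}$. Jensen's inequality gives
\[
\E\max_{\theta\in\Theta'}\bigl(\mathcal L_\theta/2+N\bar f(\theta)\bigr)\le\log|\Theta'|.
\]
Since $\mathcal L_{\hth}\ge0$, we get $\E\bar f(\hth)\le\log|\Theta'|/N$. By Lemma~\ref{lem:prior} with $\zeta=1/N$, some prior gives $\E f(\hth,x)\le(\log|\Theta'|+1)/N$ for every $x$.

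Let $Z\in[0,TH]$ be the sum, over all steps, of the optimal state value minus the optimal action value of the action taken. By telescoping, $\E Z$ is the dynamic regret of any algorithm. The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ for densities now gives
\[
\Reg_{\alg_\theta}(T)\le2\Reg_{\alg_{\theta_E}}(T)+4TH\,f(\theta,x).
\]
Both claims follow by taking expectations. \qed

\section{Proofs in Section~\ref{sec:outline}}\label{app:outline}

\subsection{Regret of the Router (Proposition~\ref{prop:regret})}
Let $\Phi=\sum_{K\in\mathcal K}\sqrt{|K|}\ge\sqrt T$. The seed rounds cost at most $2\ell G\le8\iota\Phi$, so we may assume that some rounds remain. Restrict the partition to them, keeping the values $v_K$. Add one wild interval of unplayed rounds to fill $[16^\ell]$. For the new partition, $\sum_K\sqrt{|K|}\le5\Phi$.

A cell is \emph{calm} or \emph{wild} if it lies in one interval of that kind, and \emph{split} otherwise. A calm cell $P\subset K$ has value $v_P=v_K$. A lane is calm if its probe is calm. Death is permanent, so the rounds in which a given cell is active form an interval.

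We use two facts about a cell $I$ of length $n$:
\begin{equation}\label{eq:geom}
\sum_{P\text{ probe of }I}\sqrt{|P|}\le\iota\sqrt n,\qquad\text{the lane of a probe $P$ has at least $2|P|/3$ rounds.}
\end{equation}
The first holds because there are $\sqrt{n/m}$ probes of length $m$. For the second, let $m'<m=|P|$. Either $P$ lies in one row of scale $m'$, or it is a union of such rows. So the probes of length $m'$ cover at most a fraction $\max\{m'/m,\sqrt{m'/n}\}\le\sqrt{m'/m}$ of $P$. These fractions sum to at most $1/3$.

\subsubsection{The good event}
An instance on the lane of a calm probe $P$ \emph{fails} if some partial sum of $v_P-r_t$ over its rounds exceeds $\beta\sqrt{|P|}$. Consider the following events.
\begin{itemize}
\item[(E0)] The algorithm $\pi$ is reliable on every final segment of every calm lane.
\item[(E1)] On every initial segment of the lane of a calm probe $P$, we have $\sum(r_t-v_P)\le\beta\sqrt{|P|}$.
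\item[(E2)] No calm lane has at least $\iota$ instances of which the first $\iota$ all fail.
\item[(E3)] Let $I$ be a cell of length $n$, let $s\in I$, let $m\le n$ be a power of $16$, and let $v$ be one of the values $v_K$. List in time order the calm cells of length $m$ in $I$ that start at or after $s$ and have value at least $v$. If the list has at least $4\iota\sqrt{n/m}$ entries, then one of the first $4\iota\sqrt{n/m}$ is a probe of $I$ such that no failing instance on its lane starts at the first round of that lane.
\end{itemize}

Event (E0) concerns at most $(\ell+1)T\le\iota T$ sets. They are determined by the seed, which is independent of $\pi$. Hence $\Pr(\text{not (E0)}\mid\pi)$ has mean at most $\iota T\delta'$. By Markov's inequality, it is at most $\iota/T$ with probability at least $1-T^2\delta'$. Fix such a $\pi$.

Given the seed, the lanes are fixed, and $\E[r_t\mid\text{past}]\le v_P$ on $P$. By the Azuma--Hoeffding inequality, each condition in (E1) is violated with probability at most $e^{-2\beta^2}\le e^{-2\iota}$.

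The tag of a round is determined by the past, and generations do not decrease along a lane. So an instance starts at a predictable round and plays consecutive rounds of its lane until it is stopped. Its episodes can be coupled with an initial part of a fresh run of $\pi$ on a final segment of that lane. Given a seed satisfying (E0), it therefore fails with probability at most $1/2$, conditionally on the past at its start.

The instances of one lane occupy disjoint time intervals. So each lane violates (E2) with probability at most $2^{-\iota}$.

In (E3), the list does not depend on the seed. The number of probes among its first $4\iota\sqrt{n/m}$ entries is a sum of independent indicators, one for each row, with mean $4\iota$. By Chernoff's bound, it is less than $\iota$ with probability at most $e^{-\iota}$. Probes of equal length are disjoint intervals. So, given a seed satisfying (E0), the first $\iota$ of them all begin with a failing instance with probability at most $2^{-\iota}$.

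Each of (E1)--(E3) has at most $T^4$ conditions, and $2^{-\iota}\le T^{-10}$. All four events thus hold except with probability $(\iota+1)/T$, which adds at most $\iota+1$ to the regret. From now on we assume that they hold.

\subsubsection{Detection and survival}

\begin{lemma}\label{lem:detect}
Let a cell $I$ of length $n$ be active throughout $[s,t]$, and let $m\le n$ be a power of $16$. Fewer than $4\iota\sqrt{n/m}$ calm cells $P\subset[s,t]$ of length $m$ satisfy $v_P>b_t+6\beta/\sqrt m$.
\end{lemma}
\begin{proof}
Suppose otherwise, and apply (E3) with the least value of these cells. We obtain a probe $P\subset[s,t]$ with $v_P>b_t+6\beta/\sqrt m$. Since $I$ is active, an instance starts at the first round of its lane $X$, and this instance does not fail.

We have $b_\tau\le b_t\le v_P$ on $X$. So, while the instance runs, $d_\tau\le\beta\sqrt m+m/G\le2\beta\sqrt m$. The generation stays $0$, and the instance plays all of $X$. At the last round $\tau$ of $X$, \eqref{eq:geom} gives
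\[
z_\tau\ge v_P-\frac{3\beta\sqrt m}{|X|}-\frac1G\ge v_P-\frac{6\beta}{\sqrt m}>b_t.
\]
This contradicts the definition of $b_t$.
\end{proof}

\begin{lemma}\label{lem:survive}
A calm cell that is active at its first round never dies.
\end{lemma}
\begin{proof}
Let the cell have length $n$, value $v$ and first round $s$. Suppose that it is active throughout $[s,t]$. By induction on $t$, it suffices to show $e_t\le101\beta\iota^2\sqrt n$. By (E1), all its benchmarks are at most $v$. Hence
\[
e_t\le\sum_{\tau=s}^t(b_\tau-y_\tau)+\sum_{\tau=s}^t(v-b_\tau).
\]

For the first sum, consider a lane whose probe has length $m$. Its deficit rises by at most $1$ per round. So generations advance one at a time, and generation $g$ begins with deficit at most $4\beta\sqrt m\,g+1$. An instance that does not fail adds at most $2\beta\sqrt m$ at any time, so it is never replaced. By (E2), the generation stays below $\iota$, and the deficit stays at most $5\beta\iota\sqrt m$. By \eqref{eq:geom}, the first sum is at most $5\beta\iota^2\sqrt n$.

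For the second sum, put $j=\tau-s+1$. If $j\ge4\iota\sqrt n$, let $m$ be the largest power of $16$ with $4\iota\sqrt{nm}\le j$. Then $m\le n$, and $[s,\tau]$ contains at least $4\iota\sqrt{n/m}$ cells of length $m$. Lemma~\ref{lem:detect} and the maximality of $m$ give
\[
v-b_\tau\le6\beta/\sqrt m\le96\beta\iota\sqrt n/j.
\]
The final bound is trivial when $j<4\iota\sqrt n$. Since $\sum_{j\le n}1/j\le\iota$, the second sum is at most $96\beta\iota^2\sqrt n$.
\end{proof}

\subsubsection{The cost of the active cells}

\begin{lemma}\label{lem:count}
The sum of $\sqrt{|I|}$ over all calm or split cells $I$ that are ever active is at most $C\iota\Phi$.
\end{lemma}
\begin{proof}
A split cell satisfies $\sqrt{|I|}\le\sum_K\sqrt{|K\cap I|}$. Each $K$ meets at most two split cells of a given length. So the sum $S$ of $\sqrt{|I|}$ over all split cells is at most $10\iota\Phi$. A maximal calm cell is the root or a child of a split cell. So the corresponding sum over maximal calm cells is at most $G+4S$.

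Call a cell \emph{broken} if, at one of its rounds, it and all its ancestors are dead. The parent of an active or broken cell is broken. Let $I$ be calm and broken, and let $\tau$ be the first round that witnesses this. A child that ends before $\tau$ is not broken. A child that starts at or after $\tau$ is active at its first round, so it is not broken by Lemma~\ref{lem:survive}. Thus $I$ has at most one broken child.

It follows that a maximal calm cell $P$ contains at most $16$ active cells of each smaller length. Together with $P$, they contribute at most $\sqrt{|P|}\,(1+16\sum_{j\ge1}4^{-j})\le7\sqrt{|P|}$. The total is at most $S+7(G+4S)\le C\iota\Phi$.
\end{proof}

\begin{lemma}\label{lem:period}
Let $[s,t]$ be the active period of a cell $I$ of length $n$. Then
\[
\sum_{\tau=s}^t(r^*_\tau-r_\tau)\le C\beta\iota^2\sqrt n+48\beta\sum_{K\subset[s,t]}\sqrt{|K|}+\#\{\tau\in[s,t]\text{ in wild intervals}\}.
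\]
\end{lemma}
\begin{proof}
Round $t$ costs at most $1$. Assume $t>s$ and put $b=b_{t-1}$. On $[s,t-1]$ we use $r_\tau^*-r_\tau\le(b-y_\tau)+(r_\tau^*-b)$.

Since $I$ is not dead at $t$, we have $e_{t-1}\le101\beta\iota^2\sqrt n$. Let $X$ be the part before $s$ of the lane of a probe $P$. The definitions of $z$ and $b$ give $\sum_{\tau\in X}(y_\tau-b)\le\beta\sqrt{|P|}+|X|/G$. By \eqref{eq:geom},
\[
\sum_{\tau=s}^{t-1}(b-y_\tau)=e_{t-1}+\sum_{\tau\in I,\ \tau<s}(y_\tau-b)\le103\beta\iota^2\sqrt n.
\]

In the sum of $r_\tau^*-b$, each round of a wild interval contributes at most $1$. For calm $K$, let $Q=K\cap[s,t-1]$ and $\gamma=v_K-b$. The contribution of $Q$ is at most $\gamma|Q|$, so assume $\gamma>0$. Let $m$ be the least power of $16$ with $6\beta/\sqrt m<\gamma$. Since $\gamma\le1$, we have $m>1$ and $\gamma\le24\beta/\sqrt m$.

If $|Q|<4m$, then $\gamma|Q|\le48\beta\sqrt{|Q|}$. At most two nonempty sets $Q$ differ from their interval $K$, and these have $|Q|\le n$.

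If $|Q|\ge4m$, then $Q$ contains at least $|Q|/(2m)$ cells of length $m$. Each of them is counted in Lemma~\ref{lem:detect}, applied to $[s,t-1]$. So the sets $Q$ of this kind with a given $m$ have total length at most $8\iota\sqrt{nm}$. They contribute at most $192\beta\iota\sqrt n$. There are at most $\iota$ values of $m$.
\end{proof}

The active periods partition the rounds after the seed. A wild active cell costs at most $1$ per round, and all its rounds lie in a wild interval. Summing Lemma~\ref{lem:period} over the other active cells and using Lemma~\ref{lem:count} proves Proposition~\ref{prop:regret}. \qed

\subsection{Implementation of the Router (Proposition~\ref{prop:tf})}\label{app:tf}

\subsubsection{Basic operations}
A \emph{register} is a token coordinate that holds an integer. All registers below are bounded by a polynomial in $T,H,\beta,k$. The letter $B$ denotes a sufficiently large fixed number. Results are written into unused coordinates, which start at zero. Each of the following operations takes $\mO(1)$ layers and heads, with integer weights. Independent operations can run in parallel.

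\paragraph{Local operations.}
An MLP computes integer linear combinations, because $x=\sigma(x)-\sigma(-x)$. On registers it computes $\mathbf 1[x\ge0]=\sigma(x+1)-\sigma(x)$. This gives comparisons, minima and Boolean operations.

\paragraph{Products.}
Let $x_i\in[0,B]$ be a real coordinate and let $\mathbf v_i$ be a block of coordinates. A head with score $x_i-B(i-j)$ and value $\mathbf v_j$ attends only to $j=i$, and outputs $x_i\mathbf v_i/i$. With $x_i=i^2$, it multiplies a block by $i$. Two such layers therefore compute $x_i\mathbf v_i$. A signed $x_i$ is first split into its positive and negative parts.

\paragraph{Selective sums.}
For registers $x$ and $x'$, take two heads with scores $x'_i-x_j+1$ and $x'_i-x_j$, and values $\mathbf v_j$ and $-\mathbf v_j$. After multiplication by $i$, they give $\sum_{j\le i}\mathbf 1[x_j\le x'_i]\,\mathbf v_j$. A difference of two such sums restricts $x_j$ to an interval. By packing a constant number of registers as the digits of one integer, we can impose equality on several keys and an inequality on one more. This includes counting tokens and reading from a uniquely specified token. A flag among the keys excludes unwanted tokens.

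\paragraph{Division.}
The scores $x_i-jx'_i+1$ and $x_i-jx'_i$ are bilinear in tokens $i$ and $j$. They give $\#\{j\le i:jx_i'\le x_i\}$ in the same way. For $x_i'\ge1$, this is $\lfloor x_i/x'_i\rfloor$ clipped to $[0,i]$. Remainders follow when the quotient lies in that range.

\paragraph{Running maxima.}
Among the tokens with a given key, call a token a record if its value exceeds all earlier values. One count identifies the records. A second count gives each token the number of records so far. The token then reads the value of the record with the same key and the same number.

\subsubsection{Computing the tags}
Rewards, benchmarks and deficits are multiplied by $GH$, which makes them integers. All square roots in Section~\ref{sec:router} of lengths and their ratios are powers of $4$. Every quotient needed below is at most $i$, because $i\ge G$ after the seed rounds.

\paragraph{Step 1: rounds and seed.}
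Division gives each token its round and its place in the round. Selective sums put $y_t$ and the bit of round $t$ on the last token of that round. A seed round finds its place $p\in[0,2\ell-1]$ within its number $U_j$, and obtains $2^p$ from $2\ell$ parallel comparisons. Any later token can now obtain any $U_j$ by one selective sum.

\paragraph{Step 2: lanes.}
For all pairs $m\le n$ in parallel, a token of round $t$ computes its row and its position in that row. It reads the corresponding $U_j$ and tests whether it lies in a probe. For each $n$, it then finds the least such $m$, by testing whether the sum of the indicators for smaller $m$ is zero. This identifies its lane, using $\mO(\ell^2)$ registers and heads.

\paragraph{Step 3: tests.}
For all $n$ in parallel, the last token of each round computes its lane count and lane sum, and then $\max\{z_t,0\}$ by division. A running maximum within the cell gives $b_t$. Selective sums and a product give $d_t$ and $e_t$. A further running maximum gives the largest deficit so far in the lane.

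\paragraph{Step 4: tags.}
For each $n$, every token counts the earlier rounds of its lane. It uses this count to read the running maximum at the latest of them, obtaining $0$ if there is none. Division gives the generation. A count of earlier violations in the cell tells whether the cell is dead. The token selects the largest $n$ whose cell is not dead, as in Step 2, and packs its tag into a positive integer.

\paragraph{Step 5: mixture.}
A count gives the rank of the round among those with the same tag. Seed rounds and rounds of rank at most $\log_2k$ are marked as coin rounds. In any other round, a selective sum of the first $\log_2k$ bits with that tag, weighted as in Step 1, gives the index of the chosen block. Let $\lambda_i$ be $0$ in coin rounds, and the packed tag otherwise.

\medskip
No step uses the output of a later step, even from an earlier token. So the five steps take $\mO(1)$ layers, with $\mO(\ell^2+k)$ registers, heads and hidden units.

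\subsubsection{Running the blocks}
Compute $\lambda_i^2$ and the local position $i'=\#\{j\le i:\lambda_j=\lambda_i\}$. A head with score $2-j$ and value $1$ writes $1/i$ on token $i$. So token $i$ can read $1/i'$ and $\mathbf p_{i'}$ from token $i'$, and compute $i^2/i'$. It copies its content embedding plus $\mathbf p_{i'}$ into $k$ blocks of $D_0$ coordinates. Each block also has $D_0$ scratch coordinates.

Each base layer is simulated by two layers, for all blocks in parallel.
\begin{enumerate}
\item The first layer uses the base heads, with $-B(\lambda_i-\lambda_j)^2$ added to every score. This term is bilinear in $(1,\lambda_i,\lambda_i^2)$ and $(1,\lambda_j,\lambda_j^2)$. Base activations are uniformly bounded, since the embedding is bounded and $\Theta$ is finite. A large $B$ therefore removes exactly the tokens with $\lambda_j\ne\lambda_i$. The output is written to the scratch coordinates.
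\item The second layer uses a product head with $x_i=i^2/i'$. It adds $i/i'$ times the scratch vector to the block, which turns the normalization $1/i$ into $1/i'$. Its MLP applies the base MLP, and clears the scratch coordinates with $2D_0$ further units.
\end{enumerate}
By induction over the layers, block $j$ holds the output of $\theta_j$ on the subsequence of tokens that share the value $\lambda_i$.

Finally, multiply each block by the indicator that it is chosen, and add the results. No block is chosen in a coin round. Apply the base readout, and add $\log(A-1)$ times the coin flag to the logit of action $1$. In a coin round, action $1$ then has probability exactly $1/2$. In any other round, the action has the law prescribed by the current instance. Counting coordinates, heads and hidden units gives \eqref{eq:size}. \qed

\subsection{One Batch (Lemma~\ref{lem:batch})}

\paragraph{Step 1: likelihood.}
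For one labeled trajectory, let $Y_\theta$ be the sum of $\log(\alg_\theta/\alg_B)$ at the labels. Let $S_\theta$ be the sum of $h^2(\alg_\theta,\alg_B)$ over the visited histories. Given the past, $\sqrt{\alg_\theta/\alg_B}$ at the next label has mean $1-h^2\le e^{-h^2}$. Hence $\E e^{Y_\theta/2+S_\theta}\le1$. Put $\phi_\theta=\E[1-e^{-S_\theta}]$ under the pretraining law. By Cauchy--Schwarz,
\[
\E e^{Y_\theta/4}\le(\E e^{-S_\theta})^{1/2}\le e^{-\phi_\theta/2}.
\]
Let $\mathcal L_\theta$ be the sum of $Y_\theta$ over the batch, and let $\Theta_0$ be a cover of size $\mN$. Independence and Jensen's inequality give
\[
\E\max_{\theta\in\Theta_0}\bigl(\mathcal L_\theta/4+N_0\phi_\theta/2\bigr)\le\log\mN .
\]

At any history, $\log(\alg_{\theta^*}/\alg_B)$ lies in $[-\varepsilon,\varepsilon]$, and its exponential has mean $1$ under $\alg_B$. Hoeffding's lemma therefore gives
\begin{equation}\label{eq:kl}
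\mathrm{KL}\bigl(\alg_B(\cdot\mid\text{history})\,\big\|\,\alg_{\theta^*}(\cdot\mid\text{history})\bigr)\le\varepsilon^2/2.
\end{equation}
Let $\tilde\theta\in\Theta_0$ approximate $\hth$. Then $\mathcal L_{\tilde\theta}\ge\mathcal L_{\theta^*}-1/32$, and $\E\mathcal L_{\theta^*}\ge-N_0TH\varepsilon^2/2$ by \eqref{eq:kl}. It follows that $\E\phi_{\tilde\theta}\le2\eta$.

\paragraph{Step 2: change of algorithm.}
Set $s=1/512$. Let $p_0(\theta,x)$ and $p_B(\theta,x)$ be the probabilities of $\{S_\theta>s\}$ on the run $x$, under $\alg_0$ and under $\alg_B$. By Markov's inequality, $\E p_0(\tilde\theta,x)\le2\eta/(1-e^{-s})\le C\eta$. The trajectory likelihood ratio of $\alg_B$ to $\alg_0$ has second moment at most $\mR$ under $\alg_0$. So Cauchy--Schwarz gives $\E p_B(\tilde\theta,x)\le C\sqrt{\mR\eta}$. If $\alg_0=\alg_B$, then $p_B=p_0$ and the bound is $C\eta$.

\paragraph{Step 3: success probability.}
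Fix $\tilde\theta$ and $x$. Consider the hybrid algorithm that follows $\alg_{\tilde\theta}$ while the running sum of $h^2$, including the current step, is at most $s$, and follows $\alg_B$ afterwards. By Lemma~\ref{lem:hell}, its law is within total variation $1/16$ of that of $\alg_B$. Its law agrees with that of $\alg_{\tilde\theta}$ on $\{S_{\tilde\theta}\le s\}$. Replacing $\tilde\theta$ by $\hth$ multiplies the probability of any event by at least $e^{-1/32}$. So $\alg_{\hth}$ succeeds on $x$ with probability at least
\[
\frac{15}{16}-p_B(\tilde\theta,x)-\frac1{16}-\frac1{32}=\frac{27}{32}-p_B(\tilde\theta,x).
\]
If $x$ is unsolved, then $p_B(\tilde\theta,x)>3/32$. Markov's inequality and Step 2 complete the proof. \qed

\subsection{Equalizing Prior (Lemma~\ref{lem:prior})}
The vectors $f(\cdot,x)$ lie in the cube $[0,1]^\Theta$. So there are $x_1,\dots,x_p\in\mathcal X$ such that every $f(\cdot,x)$ is uniformly within $\zeta$ of some $f(\cdot,x_j)$.

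For $\Lambda$ in the simplex on these points, let $F_j(\Lambda)=\E f(\hth,x_j)$, where $\hth$ is trained under $\Lambda$. Each $F_j$ is a polynomial in $\Lambda$. Let $\Pi$ be the Euclidean projection onto the simplex. By Brouwer's theorem, the continuous map $\Lambda\mapsto\Pi(\Lambda+F(\Lambda))$ has a fixed point $\Lambda^*$. The optimality condition for the projection reads
\[
\langle F(\Lambda^*),\Lambda-\Lambda^*\rangle\le0\qquad\text{for every $\Lambda$ in the simplex}.
\]
Taking $\Lambda$ to be a vertex gives $\max_jF_j(\Lambda^*)\le\langle F(\Lambda^*),\Lambda^*\rangle\le\gamma$. Passing from the $x_j$ to an arbitrary $x$ adds at most $\zeta$. \qed

\end{document}
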